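# CITY EXCHANGES AND POLYNOMIAL CONVERGENCE OF SIMULATED ANNEALING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charnes and Wolfe tried simulated annealing, with exchanges of two cities, on a travelling salesman problem shaped like a ladder, and never improved their starting tour. We prove that with a suitable schedule the same process solves their problem in polynomial time from every start, with probability tending to one. More generally, the exchange chain has polynomial relaxation time for N cities of bounded density in a strip of bounded width, at each fixed temperature and down to temperatures of order 1/ln N. For cities evenly spaced along a fixed connected graph, at any fixed temperature, the relaxation time is polynomial if the graph is a path and exponential otherwise.

**Keywords**

Simulated Annealing
Travelling Salesman Problem
Rapidly Mixing Markov Chains
Mountain Climbing Theorem

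## Introduction

In 1988, A. Charnes and M. Wolfe [1] supported their doubts about simulated annealing with a travelling salesman problem whose solution is obvious. The cities form the "ladder" $\{1,\dots,n\}\times\{0,1\}$, distance is rectangular, and a transition exchanges two cities in the tour. With 500 cities the optimal length is 500. None of their runs improved on the starting length of 998. We ask whether the process really needs a prohibitive time on this problem, and for which shapes of city set it does.

Hajek's theorem [2] decides which schedules converge on a fixed problem, but gives no time bound polynomial in the size of the problem. Polynomial bounds are known for nearly maximum matchings [3], [4] and for classes of spanning tree problems [5]. For the travelling salesman, Meer [6] analyzed a specially constructed family under segment reversals. Manthey and van Rhijn [7] point out that the general guarantees are no better than enumeration. Their own mixing bound is polynomial only when the inverse temperature times the greatest tour length is O(ln N). Dynamic programming solves Euclidean problems of bounded density in a strip in polynomial time [8], but we know of no earlier polynomial mixing bound for the exchange chain on such problems.

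In the following we prove such a bound (Theorem 1). It implies that a logarithmic schedule comes within a factor 1 + O(1/ln N) of the optimum, in time polynomial in N and the length of the strip (Theorem 2). On the ladder it finds the optimum itself (Theorem 3). We then show that, for cities along a graph, a single loop or branch makes the relaxation time exponential at every fixed temperature (Theorem 4).

The upper bound uses the canonical path method of Jerrum and Sinclair [4]. The difficulty is that moving one city to another place in the tour shifts the position of every city in between. We carry out this shift by exchanges, at bounded extra length, by means of the mountain climbing theorem [9].

## The Exchange Chain

The cities are $1,\dots,N$, with $N\ge6$. A *tour* is a directed cyclic order of them. Its *legs* are its consecutive pairs, and its length $F$ is the sum of the costs $d(u,v)$ of its legs. The least length is $F^*$. In [1] the first city of a tour is also recorded, which does not affect the lengths seen in a run.

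A transition at inverse temperature $\lambda$ draws two cities independently and uniformly and proposes to exchange them. If this changes the length by $\Delta$, it is accepted with probability $\min(1,e^{-\lambda\Delta})$. The transition matrix $P$ is reversible for $\mu=\mu_\lambda=e^{-\lambda F}/Z(\lambda)$. Put

$$Q(\xi,\xi')=\mu(\xi)P(\xi,\xi'),\qquad \mathcal E(f)=\tfrac12\sum_{\xi,\xi'}Q(\xi,\xi')\,[f(\xi)-f(\xi')]^2 .$$

The *relaxation time* $\tau(\lambda)$ is the least constant such that $\operatorname{Var}_\mu f\le\tau\,\mathcal E(f)$ for all $f$.

We use three standard facts; for the first two see [10], Chapters 12 and 13. Since $P(\xi,\xi)\ge1/N$, after $t$ transitions from any start the total variation distance from $\mu$ is at most

$$(\min\mu)^{-1}\exp[-t/\max(\tau,N)].\tag{1}$$

Taking $f$ to be an indicator gives

$$\tau\ge \mu(\Omega)\big/2Q(\Omega,\Omega^c)\qquad\text{if }0<\mu(\Omega)\le\tfrac12.\tag{2}$$

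Since a tour is determined by the successor of each city,

$$Z(\lambda)\le\prod_u\sum_{v\ne u}e^{-\lambda d(u,v)}.\tag{3}$$

## A Mixing Theorem for Thin Problems

**Theorem 1:**

Let (i) $x_1\le\dots\le x_N$ be real numbers and $w$ a positive integer, with $x_{i+w}\ge x_i+1$ whenever $i+w\le N$,

(ii) $|x_u-x_v|\le d(u,v)\le|x_u-x_v|+1$ for all $u\ne v$.

Then for every $\lambda>0$,

$$\tau(\lambda)\le N^{17}\exp\big[(8w+16)\lambda+8w/\lambda\big].$$

We call such a problem *thin*. Its costs need not be symmetric or satisfy the triangle inequality. Euclidean and rectangular distances in a strip of unit width satisfy (ii), and other widths follow by rescaling. The ladder is thin with $w=2$.

**Proof:** For a word or a tour, let $L$ be the sum of $|x_u-x_v|$ over its consecutive pairs. We divide the argument into four parts.

*Part I. Moving a city past an excursion.* Let $c$ be a city, and let $W=a_1\dots a_m$ be a nonempty word of distinct cities, all numbered below $c$ or all above $c$. We claim that at most $(m+1)^3$ exchanges turn $cW$ into $Wc$, in such a way that every word $Y$ along the way satisfies

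$$L(cYc)\le L(cWc)\tag{4}$$

and agrees with $cW$ after at most three cities are deleted from both.

By reflection we may take the $a_i$ below $c$. Put $a_0=a_{m+1}=c$, and let $h$ be the piecewise linear function on $[0,m+1]$ with $h(i)=a_i$. We call $i$ the *time* of $a_i$.

Let $X$ be a nondecreasing function with $X(u)=x_u$. Then $X\circ h$ is monotone between consecutive integers, so its total variation is $L(cWc)$. Hence (4) holds whenever the letters of $Y$ are values of $h$ at a nondecreasing sequence of times.

The mountain climbing theorem [9] states that if $f,g:[0,1]\to[0,1]$ are continuous, piecewise linear and fix 0 and 1, then $f\circ s=g\circ t$ for some continuous $s,t:[0,1]\to[0,1]$ fixing 0 and 1. Let $a_r$ be the least letter, and apply the theorem to the two sides of $r$. We obtain a continuous path $(s,t)$ in $[0,r]\times[r,m+1]$, from $(r,r)$ to $(0,m+1)$, along which $h(s)=h(t)$.

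Call a point $(i,t)$ of the path with $i$ an integer a *station*. Let $S(i,t)$ be the word obtained from $a_0\dots a_m$ by changing the time of $a_i$ to $t$ and listing the letters in order of time. There are no ties, since $h(t)=a_i$ and the letters are distinct. We have

$$S(r,r)=cW,\qquad S(0,m+1)=Wc.$$

Mark $(r,r)$ and follow the path. Mark a new station whenever $s$ reaches an integer different from the one last marked. Stop on reaching $s=0$, where necessarily $t=m+1$.

Let $(i,t)$ and $(i',t')$ be successive marks, so that $i'=i\pm1$. Between them the first coordinate stays in

$$J=[i-1,i+1]\cap[0,r],$$

while the second takes every value between $t$ and $t'$. Put $z_0=a_i$ and $z_k=a_{i'}$, and let $z_1,\dots,z_{k-1}$ be the letters at the integer times strictly between $t$ and $t'$, in order from $t$ to $t'$. It follows that

$$z_l\in h(J),\qquad l=0,\dots,k.\tag{4.1}$$

Let $R$ be $a_{r+1}\dots a_m$ with $a_i$ inserted at time $t$ and $a_{i'}$ at time $t'$. The $z_l$ form a consecutive block of $R$. Define $Y_l$ to be the concatenation of

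(a) the word $a_0\dots a_r$ with the adjacent pair $a_i,a_{i'}$ replaced by the single letter $z_l$, and

(b) the word $R$ with $z_l$ deleted.

Then $Y_k=S(i,t)$ and $Y_0=S(i',t')$. Exchanging $z_l$ and $z_{l-1}$ turns $Y_l$ into $Y_{l-1}$. Also, $Y_l$ agrees with $cW$ after deletion of $a_i,a_{i'},z_l$.

By (4.1) we may give $z_l$ a time in $J$ at which $h=z_l$. The letters before it in $Y_l$ have times at most $\min J$, and those after it have times at least $\max J$. Thus $Y_l$ satisfies (4).

For each $i$, the equation $h(t)=a_i$ has at most one solution in each unit interval between integers. So there are at most $(m+1)^2$ stations. Erase loops from the sequence of marks. Each remaining link takes $k\le m$ exchanges, and the claim follows.

*Part II. Moving a city anywhere.* Let $1<c<N$, and let the tours $\eta,\eta'$ give the same cyclic order $\gamma$ when $c$ is deleted. Call a leg of $\gamma$ *straddling* if one end is below $c$ and the other above. Such legs exist, since $\gamma$ contains 1 and $N$.

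Around $c$, any tour extending $\gamma$ reads $p\,c\,W\,q$, where $W$ is a maximal run on one side of $c$ and $q$ is on the other side (possibly $p=q$). Part I moves $c$ past $W$ into the next straddling leg. Along the way,

$$L(pYq)\le L(pcYcq)\le L(pcWcq)=L(pcWq).$$

The equality holds because $x_c$ lies between $x_q$ and the coordinate of the last letter of $W$.

Make one such move from $\eta'$. From $\eta$, repeat the move until $c$ arrives in the same straddling leg. This takes at most one circuit of $\gamma$, so the words passed are disjoint and $\sum(m+1)^3\le2N^3$.

After erasing loops we have a path of at most $3N^3$ exchanges from $\eta$ to $\eta'$. Every tour $\xi$ on it has $L(\xi)\le\max(L(\eta),L(\eta'))$, and agrees with both $\eta$ and $\eta'$ after deletion of $c$ and three other cities. Fix one such path for each $c,\eta,\eta'$.

At most eight legs of $\xi$ touch the four deleted cities. At most four of its other legs are missing from $\eta$, since a deleted city must have been inserted in each of them. The same holds for $\eta'$. Each leg contributes between 0 and 1 to $F-L$, so

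$$F(\xi)\le\max(F(\eta),F(\eta'))+12.\tag{5}$$

Given $c$ and $\xi$, we recover $\eta,\eta'$ by choosing the three other cities, their places in $\gamma$, and the two places of $c$. Therefore, for fixed $c$,

$$\text{at most } N^8/6 \text{ of the paths contain a given tour } \xi.\tag{5.1}$$

*Part III. Hybrid tours.* For a tour $\sigma$ and $1\le j<N$, define two words. To get $A_j(\sigma)$, read $\sigma$ starting just after city $N$ and keep the cities $\le j$. To get $B_j(\sigma)$, read $\sigma$ starting just after city 1 and keep the cities $>j$.

Let $\sigma,\pi$ be independent with law $\mu$, and let $H_j$ be the tour $A_j(\sigma)B_j(\pi)$. Then $H_1=\pi$ and $H_{N-1}=\sigma$. Moreover $H_j$ and $H_{j+1}$ agree after deletion of $j+1$, so Part II joins them. We show that for every tour $\eta$,

$$\Pr(H_j=\eta)\le\kappa^2e^{4\lambda}\mu(\eta),\qquad \kappa=Ne^{4w(\lambda+1/\lambda)}.\tag{6}$$

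Fix $j$ and put $y=x_j$. For a word $V=v_1\dots v_k$ let

$$G(V)=|y-x_{v_1}|+\sum_{i<k}d(v_i,v_{i+1})+|x_{v_k}-y|.$$

Let $A$ range over the orderings of $\{1,\dots,j\}$ and $B$ over those of $\{j+1,\dots,N\}$. By (ii),

$$F(AB)\le G(A)+G(B)+2.\tag{6.1}$$

Suppose $A_j(\sigma)=A$ and $B_j(\sigma)=B$. Then $\sigma$ is formed by breaking $A$ and $B$ into equally many pieces and interleaving the pieces cyclically. It is determined by the breaks and by one of at most $N$ cyclic offsets. By (ii), its length is at least the sum of $G$ over the pieces.

A break at an adjacent pair $e$ increases this sum by at least $2\rho_e-1$, where $\rho_e$ is the distance from $y$ to the nearer end of $e$. Thus

$$\sum_{\sigma:\,A_j(\sigma)=A,\ B_j(\sigma)=B}e^{-\lambda F(\sigma)}\le Ne^{-\lambda[G(A)+G(B)]}\prod_e\big(1+e^{-\lambda(2\rho_e-1)}\big),\tag{6.2}$$

where $e$ runs over the adjacent pairs of $A$ and of $B$.

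Each city is the nearer end of at most two pairs. By (i), at most $2w$ cities have distance from $y$ in $[r,r+1)$. So the logarithm of the product is at most

$$4w\sum_{r\ge0}\ln\big(1+e^{-\lambda(2r-1)}\big)\le4w\Big(\lambda+e^{-\lambda}+\frac1{2\sinh\lambda}\Big)\le4w\Big(\lambda+\frac1\lambda\Big).$$

Hence (6.2) is at most $\kappa e^{-\lambda[G(A)+G(B)]}$. Put $Z^-=\sum_Ae^{-\lambda G(A)}$ and $Z^+=\sum_Be^{-\lambda G(B)}$. Summing (6.2) over $B$ bounds $\Pr(A_j(\sigma)=A)$, and summing it over $A$ bounds $\Pr(B_j(\pi)=B)$. Multiplying the two bounds gives

$$\Pr(H_j=AB)\le\kappa^2e^{-\lambda[G(A)+G(B)]}\,Z^-Z^+/Z^2.$$

The tours $AB$ are distinct, so (6.1) gives $Z^-Z^+\le e^{2\lambda}Z$. A second use of (6.1) gives (6).

*Part IV. The variance.* For every step $\xi,\xi'$ of a path we have $Q(\xi,\xi')\ge2N^{-2}\min(\mu(\xi),\mu(\xi'))$. If the step lies on the path from $\eta$ to $\eta'$, then (6) and (5) give

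$$\Pr(H_j=\eta,\ H_{j+1}=\eta')\le\kappa^2e^{4\lambda}\min(\mu(\eta),\mu(\eta'))\le\tfrac12N^2\kappa^2e^{16\lambda}Q(\xi,\xi').$$

The Cauchy–Schwarz inequality along each path, together with (5.1), yields

$$E[f(H_{j+1})-f(H_j)]^2\le3N^3\cdot\frac{N^8}6\cdot\tfrac12N^2\kappa^2e^{16\lambda}\cdot2\mathcal E(f).\tag{7}$$

Finally,

$$2\operatorname{Var}_\mu f=E[f(\sigma)-f(\pi)]^2\le N\sum_{j=1}^{N-2}E[f(H_{j+1})-f(H_j)]^2.$$

Therefore $\tau\le N^{15}\kappa^2e^{16\lambda}$, which is the stated bound.

Q.E.D.

## From Mixing to Simulated Annealing

In Theorem 1 the power of $N$ does not depend on $\lambda$, and the coefficient of $\lambda$ does not depend on $N$. One schedule therefore serves for problems of all sizes.

**Theorem 2:**

Let (i) the problem be thin, with $N>w$,

(ii) the $t$-th transition use $\lambda_t=\lambda_1+(\ln t)/(40w+80)$, where $\lambda_1\ge1$,

(iii) $T\ge(N+x_N-x_1)^{100}$ and $T\ge T_0$, where $T_0$ is a sufficiently large constant depending only on $w$ and $\lambda_1$.

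Then from any start, the law of the tour after $T$ transitions is within $2T^{-1/5}$ of $\mu_{\lambda_T}$ in total variation. With probability at least $1-2T^{-1/5}-e^{-N}$, its length is at most $(1+\epsilon)F^*$, where

$$\epsilon=[1+w\ln(4ew)]\big/(\lambda_T-1).$$

**Proof:** Let $C$ denote constants depending only on $w$ and $\lambda_1$. Theorem 1 and (iii) give $\max(\tau(\lambda_T),N)\le CT^{0.37}$. Also

$$-\ln\min\mu_{\lambda_T}\le N\ln N+\lambda_TN(x_N-x_1+1)\le CT^{0.02}\ln T.$$

By (1), for large $T$, a run of $s=\lfloor T^{0.4}\rfloor$ transitions at the constant value $\lambda_T$ brings any start within $T^{-1/5}$ of $\mu_{\lambda_T}$.

During the last $s$ transitions of the actual run, $\lambda_T-\lambda_t\le s/[120(T-s)]$. For $\lambda\ge1$, each acceptance probability has derivative at most 1 in absolute value. So the actual run and the constant-temperature run can be coupled to agree, except with probability at most $s^2/[120(T-s)]\le T^{-1/5}$. This proves the first assertion.

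By (3), $Z(1)\le(4w)^N$. Moreover $F^*\ge2(x_N-x_1)\ge2\lfloor(N-1)/w\rfloor\ge N/w$. Hence, with $\lambda=\lambda_T$,

$$\mu\big(F\ge(1+\epsilon)F^*\big)\le e^{\lambda F^*-(\lambda-1)(1+\epsilon)F^*}Z(1)=(4ew)^{-wF^*}Z(1)\le e^{-N}.$$

Q.E.D.

**Theorem 3:**

Let the problem be the ladder with $N=2n$ cities, and let the start be arbitrary. Then

(a) under the hypotheses of Theorem 2 with $w=2$, the tour after $T$ transitions is optimal with probability $1-O(T^{-1/400})$;

(b) at the constant value $\lambda=\frac12\ln n+\ln\ln n$, the tour after $n^{36}$ transitions is optimal with probability $1-O((\ln n)^{-2})$.

**Proof:** We first show that, for an absolute constant $C$,

$$\mu_\lambda(F=2n)\ge1-Cne^{-2\lambda}.\tag{8}$$

Disregard the direction of the tour. Call the gap between two adjacent columns *regular* if only legs of length 1 cross it. Exactly two legs then cross it, both horizontal.

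At each regular gap, replace these two legs by the two adjoining rungs. This splits the tour into tours of consecutive blocks of columns, a one-column block receiving a doubled rung. The total length is unchanged, and the block tours determine the original tour.

The *excess* $k$ of a block of $m$ columns is its length minus $2m$, that is, the sum of $d-1$ over its legs. It is even, since closed lattice walks have even length. If $m\ge2$, every gap of the block is crossed by a leg of length $d\ge2$. Such a leg crosses at most $d\le2(d-1)$ gaps. Hence $k\ge2$ and $m\le2k+1$. In particular there is only one undirected tour of length $2n$.

By (3) at $\lambda=1$, at most $e^{2m+k}8^{2m}$ tours of $m$ columns have excess $k$. So at most $C_1^k$ block tours have excess $k\ge2$, for an absolute constant $C_1$. Record at each column which block of two or more columns, if any, begins there. This gives

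$$1/\mu_\lambda(F=2n)\le\Big[1+\sum_{k\ge2}(C_1e^{-\lambda})^k\Big]^n.$$

If $C_1e^{-\lambda}\le\frac12$, this implies (8) with $C=4C_1^2$. Otherwise (8) is trivial with the same $C$.

In case (a), $ne^{-2\lambda_T}\le T^{1/100-1/80}=T^{-1/400}$, and Theorem 2 applies. In case (b), Theorem 1 gives $\tau=O(n^{33}\ln^{32}n)$, while $-\ln\min\mu=O(n^2\ln n)$. Now use (1) and (8).

Q.E.D.

## Loops and Branches

Let $\Gamma$ be a finite connected simple graph with at least one edge. Form $\Gamma_n$ by dividing each edge into $n$ unit edges. The cities are the vertices of $\Gamma_n$, and $d$ is shortest-path distance. Away from finitely many places such a problem looks like a line.

The lower bounds below rest on quantities that an exchange can rarely alter. This use of topological obstructions is familiar for spin systems [11].

**Theorem 4:**

Let $\Gamma$ and $\lambda>0$ be fixed. Then

(a) if $\Gamma$ is a path, $\tau(\lambda)=O(n^{17})$;

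(b) if $\Gamma$ is not a path, $\tau(\lambda)\ge e^{\delta n}$ for some $\delta>0$ and all large $n$;

(c) if $\Gamma$ contains a cycle, then for each $\rho>1$ there is a $\delta>0$ such that, for all large $n$ and some starting tour, the first $e^{\delta n}$ tours all have length at least $\rho F^*$ with probability at least $1-e^{-\delta n}$.

**Proof:** Part (a) is Theorem 1 with $w=1$.

In $\Gamma_n$, the number of cities at a given distance from a given city is bounded in terms of $\Gamma$. So (3) gives $Z(\lambda/2)\le e^{Cn}$, and

$$\sum_{F>Kn}e^{-\lambda F}\le e^{(C-\lambda K/2)n}.$$

If a set $\Omega$ contains a tour of length $O(n)$, we can therefore fix $K\ge1$, independent of $n$, such that

$$\mu(F>Kn)\le e^{-n}\mu(\Omega).\tag{9}$$

*Case I. $\Gamma$ contains a cycle.* Fix a directed unit edge on that cycle. The *winding number* of a closed walk is its net number of passages through this edge. A closed walk shorter than $3n$ spans a tree, and so has winding number zero.

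Call a tour *short-legged* if all its legs have length at most $n/4$. Its legs then have unique shortest paths, which define its winding number.

An exchange of $u$ and $v$ between two short-legged tours preserves this number. Indeed, some neighbour of $u$ becomes a neighbour of $v$, so $d(u,v)\le n/2$. Join the old occupant of each position to the new one by a shortest path. Each old leg and the corresponding new leg then bound a closed walk of length at most $3n/2$. These walks have winding number zero, and summing over them proves the assertion.

Fix an integer $k\ge1$. Let $\Omega$ be the set of short-legged tours with winding number $k$. Reversal of tours shows that $\mu(\Omega)\le\frac12$.

For large $n$, the set $\Omega$ contains a tour of length $O(n)$. To build one, take a closed walk that traverses each edge of $\Gamma$ once in each direction and then goes $k$ times around the cycle. Deal the interior cities of each edge to its traversals in rotation, and assign each vertex of $\Gamma$ to one of its visits. Successive assigned cities are at most $2(k+2)$ apart along the walk, so the resulting tour lies in $\Omega$. Fix $K$ as in (9).

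Let $\mathcal B$ consist of the tours in $\Omega$ that have $F\le Kn$ and a leg longer than $n/20$. An exchange alters at most four legs. So if all legs are at most $n/20$, an exchange with $\Delta\le n/20$ leaves the tour short-legged. Thus

$$Q(\Omega,\Omega^c)\le\big(e^{-\lambda n/20}+e^{-n}\big)\mu(\Omega)+\mu(\mathcal B).\tag{10}$$

For each $\eta\in\mathcal B$, fix a leg $(a,b)$ longer than $n/20$. At most $n/100$ cities touch a leg longer than $200K$. For large $n$, the interior of the shortest path from $a$ to $b$ therefore contains a set $U$ of $\lceil n/100\rceil$ cities which touch no such leg, no two of them consecutive in $\eta$.

Let $M$, independent of $n$, bound the number of cities within $200K$ of any city. Put $s=\lfloor|U|/(2M)\rfloor$. For each $s$-element set $S\subset U$, remove the cities of $S$ from $\eta$ and insert them between $a$ and $b$ in their order along the path.

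The new tour is no longer than $\eta$, and it is short-legged. It has the same winding number, since each removal cuts off a triangle of perimeter at most $800K$. So it lies in $\Omega$ and has at least the probability of $\eta$.

The new tour and the city $a$ determine $S$. The former predecessors of the cities in $S$ then determine $\eta$. So at most $NM^s$ pairs $(\eta,S)$ give the same tour, and

$$(2M)^s\mu(\mathcal B)\le\binom{|U|}{s}\mu(\mathcal B)\le NM^s\mu(\Omega).\tag{10.1}$$

Since $s$ grows linearly with $n$, (10) and (10.1) show that $Q(\Omega,\Omega^c)/\mu(\Omega)$ is exponentially small. Now (2) gives (b).

For (c), note that a tour in $\Omega$ has net count $k$ on each of the $n$ unit edges of one edge of $\Gamma$. Its length is therefore at least $kn$. Since $F^*=O(n)$, we can fix $k$ so that $kn\ge\rho F^*$ for all $n$. Started from $\mu$ conditioned on $\Omega$, the chain leaves $\Omega$ within $T$ transitions with probability at most $TQ(\Omega,\Omega^c)/\mu(\Omega)$. The same bound then holds for some single starting tour, which proves (c).

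*Case II. $\Gamma$ is a tree with at least three leaves.* The *arm* of a leaf consists of the $n$ cities nearest to it, numbered $1,\dots,n$ from the leaf. A tour induces on $\{1,\dots,j\}$ a system of disjoint directed paths. Let $k_j$ be their number. The unit edge leading inward from city $j$ is crossed $2k_j$ times.

Call the arm *intact* if $k_j=1$ for some $j\ge3$. We show that this fails with exponentially small probability.

Add city $j+1$ to a system of $k$ paths. It can stand alone, attach to an end of one path, or join two paths. The numbers of ways are

$$q(k,k+1)=1,\qquad q(k,k)=2k,\qquad q(k,k-1)=k(k-1),$$

as in the insertion count of Françon and Viennot [12]. Put $q=0$ otherwise.

The whole arm lies on one side of every other unit edge of the tree. So the total weight that those edges contribute, over all completions of the system to a tour, is a function $g$ of $k_n$ alone. The law of $(k_1,\dots,k_n)$, where $k_1=1$, is therefore proportional to

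$$g(k_n)\prod_{j\le n}e^{-2\lambda k_j}\prod_{j<n}q(k_j,k_{j+1}).\tag{11}$$

Take $K$ from (9), applied to the set of all tours, and fix an even $m\ge32K$. Consider the windows $[im,(i+1)m]$ for $1\le i<\lfloor n/m\rfloor$. Call a window *low* if $k_j\le m/2$ at both its ends.

Since $|k_{j+1}-k_j|\le1$, the interior of any other window contributes at least $m^2/8$ to $\sum k_j$. If $F\le Kn$, there are at most $n/(4m)$ such windows. For large $n$, at least $n/(2m)$ windows are then low.

Condition on all $k_j$ outside the interiors of the windows. By (11), the windows are independent, with laws depending only on $\lambda$ and their end values. In a low window, some sequence of positive weight descends to 1 and climbs back to the other end value. There are finitely many possible end values, so a low window reaches 1 with probability at least some fixed $p>0$. Hence

$$\mu(\text{the arm is not intact})\le e^{-n}+(1-p)^{n/(2m)}.\tag{11.1}$$

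Fix three arms, and call a tour *good* if all three are intact. Choose one representative from the three outermost cities of each arm. In a good tour the three triples lie in disjoint runs, so the cyclic order of the representatives does not depend on the choice. An exchange moves only two cities, so we can choose representatives that it leaves in place. An exchange between good tours therefore preserves this cyclic order.

Let $\Omega$ be the good tours with one of the two cyclic orders, and let $\beta$ be the probability that a tour is not good. Reversal gives $\mu(\Omega)=(1-\beta)/2$, while $Q(\Omega,\Omega^c)\le\beta$. Now (11.1) and (2) give (b).

Q.E.D.

## Some Examples

Write $u_i$ and $l_i$ for the upper and lower cities in column $i$ of the ladder.

**A:** The starting tour of [1] is $u_1\dots u_n\,l_1\dots l_n$, of length $4n-2$. It is not a local minimum, since exchanging $l_1$ and $l_n$ gives length $4n-6$. Relative to either optimal tour it has $n-1$ legs pointing the wrong way, so reaching an optimum takes at least $(n-1)/4$ exchanges. The runs in [1] made at most 3,000 proposals each, among 124,750 possible exchanges.

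**B:** The ladder does have exponentially many strict local minima, so Theorem 3 cannot be explained by descent alone. Let $n=3q+3$ and $I\subseteq\{1,\dots,q\}$. Go out along the upper row, making the detour $u_{3i}\,l_{3i}\,l_{3i+1}\,u_{3i+1}$ for each $i\in I$. Return through the remaining lower cities. The length is $2n+2|I|$.

Each city lies in its *box*, the rectangle spanned by its two neighbours in the tour. Exchanging neighbours $u,v$ therefore adds $2d(u,v)$ to the length. Exchanging two other cities adds a positive amount unless each lies in the box of the other.

Call a city *plain* if it is neither a corner nor on a detour. Apart from a city itself and its two neighbours, its box contains only the following.

| City | Other cities in its box |
|---|---|
| plain upper | none |
| plain lower | lower detour cities, if any |
| lower detour | one upper detour city |
| upper detour | one plain lower city |
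| corner | one plain city |

No pair is mutual. All $2^q$ tours are thus strict local minima, with lengths ranging up to about $\frac43F^*$.

**C:** Branching can defeat cooling schedules as well as fixed temperatures. For $n\ge4$, take the cities $(i,0)$ for $-n\le i\le2n$, together with $(0,i)$ and $(n,-i)$ for $1\le i\le n$. With rectangular distance this is $\Gamma_n$ for a tree with a middle segment and two arms at each end. Here $F^*=10n$.

Call a tour *alternating* if it meets some choice of representatives of the four arms alternately at the two ends of the middle segment. Such a tour crosses every middle unit edge at least four times, so $F\ge12n$. If in addition some arm is not intact, then $F\ge F_1=14n-4$. If all four arms are intact, every choice of representatives alternates, so the tour is still alternating after any exchange.

Start from a tour of length $12n$ that visits the left, right, upper and lower arms in turn, each in one run. The run remains alternating, with all arms intact, until its length first reaches $F_1$.

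Let $\lambda_1\le\lambda_2\le\dots$ be any deterministic schedule. Let $\nu_t(\xi)$ be the probability of being at $\xi$ after $t$ transitions without having reached length $F_1$. Then

$$\nu_t(\xi)\le e^{-\lambda_1(2n-4)}\,e^{\lambda_{t+1}[F_1-F(\xi)]}.\tag{C.1}$$

This holds at $t=0$. It persists because the right side is stationary for transition $t+1$, and increases with $\lambda_{t+1}$ wherever $F<F_1$.

From $\xi$, transition $t+1$ reaches length $F_1$ or more with probability at most $e^{-\lambda_{t+1}[F_1-F(\xi)]}$. By (3), at most $e^{F_1}Z(1)\le e^{Cn}$ tours have $F<F_1$, where $C$ is absolute. So if $\lambda_1\ge C+2$, the probability of first reaching $F_1$ at any given transition is at most $e^{-2n}$.

With probability at least $1-e^{-n}$, the first $e^n$ tours therefore all have length at least $\frac65F^*$. This applies in particular to the schedule of Theorem 2 with such a $\lambda_1$, which solves the ladder in polynomial time.

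## Polynomial Time Versus Practical Time

The exponents above are large, and we have not tried to minimize them. They rule out an exponential obstruction on the ladder, but they do not make annealing competitive with dynamic programming. Exact optimality is proved only for the ladder. Because of the term $8w/\lambda$, Theorem 1 gives no polynomial bound at temperatures much higher than $\ln N$.

The lower bounds concern unfavourable starts. For a general tree they assert slow mixing only. Failure to find a good tour is proved for graphs with a cycle and for Example C.

Thus exchange annealing does solve the Charnes–Wolfe problem in polynomial time, while their distrust of the method is justified on some equally simple problems with a loop or two branch points.
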